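# A Short Proof of Optimal Stopping under Volatility Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short proofs of the two theorems of Couanau (n.d.) on maxmin stopping of a geometric Brownian motion with ambiguous volatility. The first says that it is optimal to stop when the value meets the payoff. The second identifies a $C^1$, piecewise $C^2$ solution of the Hamilton-Jacobi-Bellman equation with the value. The horizon is finite and volatility lies between two positive constants. The payoff is a function of time and state, continuous or with upward jumps in time, and polynomially bounded in the state and its inverse. Both proofs rest on one observation: after mollification, inequalities for constant volatilities carry over to every prior by the ordinary Itô formula. We use no G-calculus, nonlinear tower property, measurable selection theorem, viscosity solution or earlier theorem on optimal stopping.

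Keywords: Optimal Stopping; Ambiguity; Verification Theorem; Real Options

JEL Codes: C61, D81, G31

## 1 Introduction

An investor who holds an option and knows only an upper and a lower bound on volatility faces a large set of priors, many of them mutually singular. Couanau (n.d.) bases his analysis of this problem on two theorems. Theorem 1 states that a maxmin investor should stop the first time the value equals the payoff. Theorem 2 states that the value can be found by solving a free-boundary problem. He obtains the first from a general theorem of Nutz and Zhang (2015), and the second from the stochastic calculus of G-expectations. In this paper we prove both from textbook Itô calculus.

Why should this be possible? In logarithmic coordinates, each constant volatility $\theta$ has a generator $L_\theta$ with constant coefficients. If $L_\theta u\ge0$ in the sense of distributions for every $\theta$, then the mollifications of $u$ satisfy all these inequalities pointwise. At each instant we may then substitute for $\theta$ the current volatility of any prior. So $u$ is a submartingale along the state under every prior, although only constant volatilities have been tested.

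For Theorem 1, we apply this to the value $u$ of the game in which nature announces its volatility scenario first. Nature can hold volatility constant for a short time and play almost optimally afterwards. This single comparison gives $L_\theta u\ge0$ wherever $u$ exceeds the payoff. An investor who waits until $u$ meets the payoff therefore secures $u$. She cannot secure more, since knowing the scenario could only help her.

For Theorem 2, we solve the equation for its second derivative. This bounds that derivative by a continuous function, so the points where the candidate fails to be $C^2$ play no role. The same observation then applies.

Couanau does not list conditions on the payoff, and refers instead to the assumptions of Nutz and Zhang. Some conditions are necessary (Remark 1). We use the Markovian form of their regularity assumption, and replace their boundedness requirement by polynomial growth. No growth condition is imposed on the candidate solution in Theorem 2.

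Section 2 compares the argument with earlier ones. Section 3 sets out the model and the theorems, Section 4 recovers the irreversible investment rule, and Section 5 concludes. Appendix A contains the mollification lemma, Appendix B some routine facts about the priors, and Appendix C the proofs.

## 2 Related literature

The closest proofs of Theorem 1 are those of Nutz and Zhang (2015) and Bayraktar and Yao (2014). The former start from the tower property of a sublinear expectation, which rests on the theory of analytic sets. They prove a dynamic programming principle, solve discrete-time problems and pass to the limit. The latter work, as we do, with the game in which nature moves first. They prove both halves of a dynamic programming principle, and obtain the submartingale property from an approximation that combines pasting with classical Snell envelopes. Both papers allow path-dependent payoffs and priors, and the first also constructs saddle points. We do not recover these extensions, which are not part of Couanau's theorems.

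In a Markovian setting, Bayraktar and Huang (2013) show that the game has a value, using two weak dynamic programming principles and a comparison theorem for viscosity solutions. Karatzas and Sudderth (2001) solve a time-homogeneous game on an interval by means of scale functions.

From this machinery we keep one inequality, at a deterministic time and after a period of constant volatility. It follows from Fubini's theorem on Wiener space. We never condition a general prior or select a stopping time, and we do not need the reverse inequality. For Theorem 2, Couanau uses a nonsmooth G-Itô formula, a result on G-martingales and the optional sampling theorem of Hu and Peng (2013). Lemma 1 below and one ordinary stochastic differential equation replace all three.

The individual devices are known. Value functions of control problems are treated as generalized subsolutions of a family of linear equations in Krylov (1980) and Lions (1983). Smoothing such inequalities is central to Krylov (2000), and Bouchard and Nutz (2016) use it to avoid measurable selection in target games. Their paper is the closest to ours in method, although it goes through viscosity comparison and backward equations. Our covering argument is the usual one, as in Bouchard and Touzi (2011). Mollification is standard in verification theorems for a single prior (Øksendal, 2003, Chapter 10). Lemma 3 adapts the uniqueness theorems of Tychonoff (1935) and Widder (1944). Our contribution is to combine these devices into a direct proof.

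## 3 Optimal stopping under volatility ambiguity

Fix $T<\infty$, $\mu\in\mathbb R$, $\pi_0>0$ and $\Theta=[\underline\sigma,\overline\sigma]$ with $0<\underline\sigma\le\overline\sigma$. Let $B$ be the coordinate process on the space $\Omega$ of continuous paths starting at zero. Let $\Gamma_t$ be the set of stopping times of its natural filtration with values in $[t,T]$. The state follows $d\pi_t=\mu\pi_t\,dt+\pi_t\,dB_t$, that is,

$$\pi_t=\pi_0\exp\big(\mu t+B_t-\tfrac12\langle B\rangle_t\big).$$

A *scenario* is a $\Theta$-valued process $\sigma$ on Wiener space that is progressively measurable for the natural filtration of the Brownian motion $W$. Let $P^{\sigma,t,\omega}$ be the law of the path that follows $\omega$ until $t$ and equals $\omega_t+\int_0^s\sigma_r\,dW_r$ at time $t+s$. We need only two properties of the sets $\mathcal P^\Theta(t,\omega)$ of conditional priors.

- **(P1)** $\mathcal P^\Theta(t,\omega)$ contains $P^{\sigma,t,\omega}$ for every scenario $\sigma$.
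- **(P2)** Under each $P\in\mathcal P^\Theta(t,\omega)$, the process $B$ equals $\omega$ on $[0,t]$ and is a martingale on $[t,T]$, with $d\langle B\rangle_s=\sigma_s^2\,ds$ for some $\Theta$-valued process $\sigma$.

Couanau's sets of priors have these properties, and so do their weak closures. Appendix B checks this, and fixes a version of $\pi$ that is adapted and continuous on every path.

Given a payoff $f:[0,T]\times(0,\infty)\to\mathbb R$, the value is

$$V_t=\sup_{\tau\in\Gamma_t}\mathcal E_t[f(\tau,\pi_\tau)],\qquad\text{where}\quad \mathcal E_t[\,\cdot\,](\omega)=\inf_{P\in\mathcal P^\Theta(t,\omega)}\mathbb E^P[\,\cdot\,].$$

**Assumption 1**

*(a) There are $C,m>0$ such that $|f(t,x)|\le C(x^m+x^{-m})$.*

*(b) The function $f$ is upper semicontinuous. For each compact set $K$ and each $\varepsilon>0$ there is $\delta>0$ such that $f(t,x)\le f(t',x')+\varepsilon$ whenever the two points lie in $K$, are within distance $\delta$, and satisfy $t\le t'$.*

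Every continuous $f$ satisfies (b). We use the one-sided form because Assumption 3.1 of Nutz and Zhang (2015) lets the payoff jump upward in time.

### 3.1 Optimal stopping time

**Theorem 1** *Under Assumption 1, there is a continuous function $u$ such that $V_t=u(t,\log\pi_t)$ for every $(t,\omega)$. The time*

$$\tau_t^*=\inf\{s\in[t,T]:V_s=f(s,\pi_s)\}$$

*belongs to $\Gamma_t$, and*

$$V_t=\mathcal E_t\big[f(\tau_t^*,\pi_{\tau_t^*})\big]=\inf_{P\in\mathcal P^\Theta(t,\omega)}\ \sup_{\tau\in\Gamma_t}\mathbb E^P[f(\tau,\pi_\tau)].$$

*In particular, $\tau^*=\tau_0^*$ is an optimal stopping time.*

### 3.2 Hamilton-Jacobi-Bellman equation

**Theorem 2** *Let Assumption 1 hold. Let $v$ be continuous on $[0,T]\times(0,\infty)$ and $C^1$ on $[0,T)\times(0,\infty)$, with $v(T,\cdot)=f(T,\cdot)$. Suppose that for each $t<T$, outside a finite set of values of $x$, the function $v(t,\cdot)$ is $C^2$ and*

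$$\max\Big\{f-v,\ v_t+\mu xv_x+\min_{\theta\in\Theta}\tfrac12\theta^2x^2v_{xx}\Big\}=0.\tag{1}$$

*Then $V_t=v(t,\pi_t)$ for every $(t,\omega)$.*

The exceptional set may depend on $t$, so moving free boundaries are covered. The proof does not use Theorem 1.

**Remark 1** Neither theorem holds for arbitrary payoffs. If $f(t,x)=t\,\mathbb 1_{\{t<T\}}$, no stopping time is optimal. For Theorem 2, Tychonoff's (1935) example gives, after a change of variables, a smooth solution of $v_t+\mu xv_x+\frac12\underline\sigma^2x^2v_{xx}=0$ with $v(T,\cdot)=0$ and $v(0,\pi_0)<0$. With $f=v$ it solves (1), yet stopping at $T$ yields $0>v(0,\pi_0)$.

## 4 Application: irreversible investment

A firm may pay $I>0$ at a time $\tau\le\infty$ to receive the profit flow $\pi$ from then on. It discounts at a rate $\rho>\max(\mu,0)$ and solves

$$\sup_\tau\inf_P\mathbb E^P\Big[\int_\tau^\infty e^{-\rho s}\pi_s\,ds-e^{-\rho\tau}I\Big],\tag{2}$$

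where the priors satisfy (P1) and (P2) on $[0,\infty)$. Couanau solves (2) under the working assumption that Theorem 2 extends to an infinite horizon. Lemma 1 gives his rule directly.

**Proposition 1** *Let $\beta>1$ solve $\frac12\underline\sigma^2\beta(\beta-1)+\mu\beta=\rho$. In problem (2), it is optimal to invest the first time that*

$$\pi_t\ge\pi^*=\frac{\beta}{\beta-1}(\rho-\mu)I.$$

*The threshold $\pi^*$ is strictly increasing in $\underline\sigma$ and does not depend on $\overline\sigma$.*

This is the rule of McDonald and Siegel (1986) at the lowest volatility. Widening $\Theta$ at both ends lowers the threshold, which is Couanau's conclusion that ambiguity brings investment forward.

## 5 Conclusion

With constant volatility bounds and a payoff satisfying Assumption 1, both theorems can be proved one prior at a time. The priors are linked only through deterministic differential inequalities, so their mutual singularity causes no difficulty. The argument relies on the translation invariance of the logarithmic state, and we make no claim for state-dependent bounds or path-dependent payoffs.

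## A The mollification lemma

Put $S=[0,T]\times\mathbb R$, $S_0=[0,T)\times\mathbb R$ and $g(t,y)=f(t,e^y)$. Open subsets of $S$ are understood in the relative topology, and distributional inequalities on them refer to their interior in $\mathbb R^2$. Continuous functions on $S$ are extended to $\mathbb R^2$ by holding them constant in time outside $[0,T]$. For $\theta\in\Theta$, let

$$L_\theta=\partial_t+\mu\partial_y+\tfrac12\theta^2(\partial_{yy}-\partial_y).$$

A *state process from $z=(t,y)$* is a process $Z_s=(t+s,Y_s)$, $0\le s\le T-t$, on any filtered probability space, with

$$Y_s=y+M_s+\int_0^s(\mu-\tfrac12\sigma_r^2)\,dr.$$

Here $\sigma$ is progressively measurable and $\Theta$-valued, and $M$ is a continuous martingale with $M_0=0$ and $d\langle M\rangle_s=\sigma_s^2\,ds$. By (P2), $(t+s,\log\pi_{t+s})$ is a state process under every prior in $\mathcal P^\Theta(t,\omega)$.

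The drift is bounded by $\kappa=|\mu|+\overline\sigma^2/2$. For any stopping time $\tau$ and $h,r>0$, the exponential martingale inequality (Revuz and Yor, 1999, Chapter IV, §3) gives

$$P\Big(\sup_{s\le h}|Y_{\tau+s}-Y_\tau|\ge r+\kappa h\Big)\le2e^{-r^2/(2\overline\sigma^2h)},\tag{3}$$

where $Y$ is stopped at $T-t$. Consequently, if $w$ grows at most exponentially in $y$, then

$$\sup_s|w(Z_s)|\ \text{ is bounded in }L^2,\text{ uniformly over state processes started in a given compact set.}\tag{4}$$

This applies to $g$ by Assumption 1(a).

**Lemma 1** *Let $w$ be continuous on $S$, let $O\subset S_0$ be open, and let $c$ be continuous on $O\times\Theta$. Suppose that $L_\theta w\ge c(\cdot,\theta)$ on $O$ in the sense of distributions, for every constant $\theta\in\Theta$. Let $Z$ be a state process from $z$, and let $\tau$ be a stopping time no later than its first exit from $O$. Suppose that $\sup_{s\le\tau}w^+(Z_s)$ is integrable and that $c(Z_s,\sigma_s)\ge-\varepsilon$ for $s<\tau$, where $\varepsilon\ge0$. Then*

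$$w(z)\le\mathbb E[w(Z_\tau)]+\varepsilon T.$$

Unless stated otherwise, we use the lemma with $c=0$ and $\varepsilon=0$.

**Proof.** We may assume $z\in O$. Take open sets $O_n\uparrow O$ that contain $z$ and have compact closure in $O$. Let $\tau_n$ be the minimum of $\tau$ and the exit time from $O_n$, so that $\tau_n\uparrow\tau$.

Let $\chi$ be a smooth probability density with compact support in $(0,1)^2$. Set $w_\delta=\int w(\cdot+\delta\eta)\chi(\eta)\,d\eta$, and define $c_\delta(\cdot,\theta)$ in the same way. Since $L_\theta$ has constant coefficients, for small $\delta$ we have $L_\theta w_\delta\ge c_\delta(\cdot,\theta)$ at every point of $\overline{O_n}$ and for every $\theta$. Itô's formula gives

$$\mathbb E[w_\delta(Z_{\tau_n})]-w_\delta(z)=\mathbb E\int_0^{\tau_n}(L_{\sigma_s}w_\delta)(Z_s)\,ds\ \ge\ \mathbb E\int_0^{\tau_n}c_\delta(Z_s,\sigma_s)\,ds.$$

As $\delta\to0$, we have $w_\delta\to w$ and $c_\delta\to c$ uniformly on $\overline{O_n}$ and $\overline{O_n}\times\Theta$. Hence $w(z)\le\mathbb E[w(Z_{\tau_n})]+\varepsilon T$. Let $n\to\infty$ and apply the reverse Fatou lemma. ∎

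## B Conditioning and the set of priors

### B.1 Priors and quadratic variation

Couanau's conditional priors are the laws obtained by continuing $\omega$ with the Brownian integral of a $\Theta$-valued process, so they satisfy (P1) and (P2). By uniqueness of the Doob-Meyer decomposition, the bound on $\langle B\rangle$ in (P2) says that $B_s^2-\underline\sigma^2s$ is a submartingale and $B_s^2-\overline\sigma^2s$ a supermartingale on $[t,T]$. Fourth moments are uniformly bounded, so these properties and the martingale property pass to weak limits.

To define $\langle B\rangle$ on every path, put $B_s=0$ for $s<0$. Let $a_s$ be the truncation to $[\underline\sigma^2,\overline\sigma^2]$ of

$$\limsup_{n\to\infty}\ n\sum_{j=0}^{n^2-1}\big(B_{s-j/n^3}-B_{s-(j+1)/n^3}\big)^2.$$

Fix a prior in $\mathcal P^\Theta(t,\omega)$ and $s>t$. The $n$-th term differs from $n(\langle B\rangle_s-\langle B\rangle_{s-1/n})$ by a sum of orthogonal terms with total second moment $O(n^{-2})$, so the difference tends to zero almost surely. By Lebesgue's differentiation theorem, $d\langle B\rangle_s=a_s\,ds$ on $[t,T]$. We use $\int_0^\cdot a_s\,ds$ as the version of $\langle B\rangle$ in the definition of $\pi$.

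### B.2 The value of a known scenario

For a scenario $\sigma$, let $\xi_s^\sigma=(s,X_s^\sigma)$ be the state process from $(0,0)$ with $M=\int\sigma\,dW$. For $z=(t,y)\in S$, define

$$J^\sigma(z)=\sup_{\tau\le T-t}\mathbb E[g(z+\xi_\tau^\sigma)],$$

where $\tau$ ranges over stopping times of the natural filtration of $W$.

Stopping times of the augmented filtration give the same supremum. Indeed, once rounded up to a finite grid of $[0,T-t]$, such a time agrees almost surely with a natural one. Assumption 1(b), (4) and Fatou's lemma then allow the mesh to tend to zero. Likewise, a $\Theta$-valued process that is progressively measurable for the augmented filtration agrees almost everywhere with a scenario.

If $\tau\in\Gamma_t$ is evaluated on the path defining $P^{\sigma,t,\omega}$, then $\tau-t$ is a stopping time of the augmented filtration. So (P1) gives, for every scenario $\sigma$,

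$$V_t\ \le\ \inf_{P\in\mathcal P^\Theta(t,\omega)}\ \sup_{\tau\in\Gamma_t}\mathbb E^P[f(\tau,\pi_\tau)]\ \le\ J^\sigma(t,\log\pi_t).\tag{5}$$

## C Proofs

### C.1 Theorem 1

Let $u=\inf_\sigma J^\sigma$. Then $u\ge g$, with equality at $t=T$. By (3), $u$ grows at most exponentially in $y$. Put $D=\{u>g\}\subset S_0$.

**Lemma 2** *The function $u$ is continuous, the set $D$ is open, and $L_\theta u\ge0$ on $D$ in the sense of distributions for every $\theta\in\Theta$.*

**Proof.** *Step 1: continuity.* Take $z=(t,y)$ and $z'=(t',y')$ in a compact set, and let $d=|t-t'|$. Given $\tau\le T-t$, put $\tau'=(\tau+d)\wedge(T-t')$. Then $t'+\tau'\ge t+\tau$ and $|\tau'-\tau|\le d$.

By (3), the distance between $z+\xi^\sigma_\tau$ and $z'+\xi^\sigma_{\tau'}$ tends to zero in probability as $|z-z'|\to0$, and both points are bounded in probability, uniformly in $\sigma$ and $\tau$. By Assumption 1(b),

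$$\big(g(z+\xi^\sigma_\tau)-g(z'+\xi^\sigma_{\tau'})\big)^+\to0$$

in probability, and by (4) in $L^1$, with the same uniformity. Exchanging $z$ and $z'$ shows that the functions $J^\sigma$ are equicontinuous on compact sets. So $u$ is continuous, and $D$ is open because $g$ is upper semicontinuous.

*Step 2: holding volatility constant.* We claim that for $\theta\in\Theta$ and $0<h<T-t$,

$$u(z)\le\mathbb E\Big[\max\Big\{\sup_{s\le h}g(z+\xi^\theta_s),\ u(z+\xi^\theta_h)\Big\}\Big].\tag{6}$$

Fix $\varepsilon>0$. By equicontinuity, there are a countable partition of $\mathbb R$ into intervals $H_i$ and scenarios $\sigma^i$ such that $J^{\sigma^i}(t+h,\cdot)\le u(t+h,\cdot)+\varepsilon$ on $H_i$. Put $W'=W_{h+\cdot}-W_h$. Let $\sigma$ equal $\theta$ before time $h$, and set $\sigma_{h+s}=\sigma^i_s(W')$ on the event $\{y+X^\theta_h\in H_i\}$. On that event, $\xi^\sigma_{h+s}=\xi^\theta_h+\xi^{\sigma^i}_s(W')$.

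Take any stopping time $\tau\le T-t$, and fix the path of $W$ on $[0,h]$. This determines $i$ and whether $\tau\le h$. If $\tau\le h$, the payoff is at most the first term of the maximum. Otherwise $\tau-h$ is a stopping time of the independent Brownian motion $W'$. The payoff averaged over $W'$ is then at most $J^{\sigma^i}(z+\xi_h^\theta)\le u(z+\xi_h^\theta)+\varepsilon$. By Fubini's theorem, $J^\sigma(z)$ exceeds the right side of (6) by at most $\varepsilon$. This proves (6).

*Step 3: letting $h\to0$.* Let $\varphi\ge0$ be a test function with compact support $K$ in the interior of $D$. By compactness and the upper semicontinuity of $g$, there is $r>0$ such that $g(z')\le u(z'')$ whenever $z'$ and $z''$ are within $r$ of the same point of $K$.

For $z\in K$, the maximum in (6) therefore equals its second term unless $\sup_{s\le h}|\xi^\theta_s|>r$. By (3), this event has probability $o(h^2)$. The Cauchy-Schwarz inequality and (4) give

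$$u(z)\le\mathbb E[u(z+\xi^\theta_h)]+o(h)\quad\text{uniformly on }K.$$

The function $\Phi(\eta)=\int\varphi(z)u(z+\eta)\,dz$ is smooth, and its derivatives grow at most exponentially. Integrating the last inequality against $\varphi$ and applying Itô's formula, we get

$$\Phi(0)\le\mathbb E[\Phi(\xi^\theta_h)]+o(h)=\Phi(0)+hL_\theta\Phi(0)+o(h).$$

Hence $\langle L_\theta u,\varphi\rangle=L_\theta\Phi(0)\ge0$. ∎

**Proof of Theorem 1.** Let $\zeta$ be the first time $s\ge t$ at which $(s,\log\pi_s)\notin D$. It is the hitting time of a closed set by a continuous adapted process, and $\zeta\le T$, so $\zeta\in\Gamma_t$. At time $\zeta$ we have $u=g$.

By Lemmas 1 and 2 and by (4), every $P\in\mathcal P^\Theta(t,\omega)$ satisfies $u(t,\log\pi_t)\le\mathbb E^P[f(\zeta,\pi_\zeta)]$. Together with (5), this gives

$$u(t,\log\pi_t)\le\mathcal E_t[f(\zeta,\pi_\zeta)]\le V_t\le\inf_P\sup_{\tau\in\Gamma_t}\mathbb E^P[f(\tau,\pi_\tau)]\le u(t,\log\pi_t).$$

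All these terms are therefore equal. Since this holds for every $(t,\omega)$, we also have $\zeta=\tau_t^*$. ∎

### C.2 Theorem 2

**Proof.** Put $w(t,y)=v(t,e^y)$ and $O=\{w>g\}$, which is an open subset of $S_0$. By (1) and continuity in $y$, we have $w\ge g$ everywhere.

*Step 1: solving for the second derivative.* On $S_0$, define

$$p=w_t+\mu w_y,\qquad q=\tfrac12(w_{yy}-w_y),\qquad k=\max_{\theta\in\Theta}(-p/\theta^2).$$

The functions $p$ and $k$ are continuous, and $\min_\theta(p+\theta^2k)=0$. Since $\min_\theta(p+\theta^2q)$ is strictly increasing in $q$, equation (1) gives $q\le k$ off the exceptional points, with equality in $O$.

For fixed $t$, the function $\frac12(w_y-w)-\int_0^yk(t,y')\,dy'$ is continuous in $y$ and has derivative $q-k$ outside a finite set. It is thus nonincreasing, and locally constant in $O$. So, in the sense of distributions and for every $\theta\in\Theta$,

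$$L_\theta w\le p+\theta^2k\ \text{ on }S_0,\qquad L_\theta w=p+\theta^2k\ge0\ \text{ on }O.\tag{7}$$

*Step 2: $V_t\le v(t,\pi_t)$.* Fix $\varepsilon>0$. Choose a smooth function $\hat\sigma:S_0\to\Theta$ equal to $\underline\sigma$ on $\{k\ge\varepsilon/\overline\sigma^2\}$ and to $\overline\sigma$ on $\{k\le-\varepsilon/\overline\sigma^2\}$. This is possible because the two sets are disjoint and closed in $S_0$. Then

$$p+\hat\sigma^2k=\hat\sigma^2k-\min_\theta\theta^2k\le\varepsilon.$$

The equation for a state process from $z$ with $\sigma_s=\hat\sigma(Z_s)$ and $M=\int\sigma\,dW$ has bounded, locally Lipschitz coefficients on $S_0$. It has a strong solution, which extends continuously to the terminal time. This defines a scenario $\sigma$, taken constant from time $T-t$ on.

Apply Lemma 1 to $-w$ on $S_0$, with $c=-(p+\theta^2k)$. The integrability condition holds because $(-w)^+\le|g|$. For every stopping time $\tau\le T-t$, we obtain

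$$\mathbb E[g(Z_\tau)]\le\mathbb E[w(Z_\tau)]\le w(z)+\varepsilon T.\tag{8}$$

Thus $J^\sigma(z)\le w(z)+\varepsilon T$. Use (5) and let $\varepsilon\to0$.

*Step 3: $V_t\ge v(t,\pi_t)$.* Let $\zeta\in\Gamma_t$ be the first time $s\ge t$ at which $(s,\log\pi_s)\notin O$. At that time $w=g$. By Lemma 3 below, $w$ grows at most exponentially. So (4), (7) and Lemma 1 give $v(t,\pi_t)\le\mathbb E^P[f(\zeta,\pi_\zeta)]$ for every $P\in\mathcal P^\Theta(t,\omega)$. Take the infimum over $P$. ∎

### C.3 Lemma 3

This subsection is needed only because Theorem 2 makes no integrability assumption on $v$. It can be skipped if $v$ satisfies a bound as in Assumption 1(a), or if $\sup_s|v(s,\pi_s)|$ is integrable under each prior. The proof by G-calculus presupposes integrability of this kind when it treats stochastic integrals as martingales. We use only (7) and (8).

Let $\psi(t,y)=2Ce^{\lambda(T-t)}\cosh(my)$, with $\lambda=\kappa m+\overline\sigma^2m^2/2$. Then $\psi\ge|g|$, and $L_\theta\psi\le0$ for all $\theta\in\Theta$.

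**Lemma 3** *Under the hypotheses of Theorem 2, $w\le\psi$.*

**Proof.** Put $F=w-\psi$. Then $F(T,\cdot)\le0$, and $L_\theta F\ge0$ on $\{F>0\}\subset O$. Fix $t_0\in(0,T)$. Let $Z_s=(s,Y_s)$ be the process in (8), started from $(0,0)$ with $\varepsilon=1$. Since $F^+\le w+\psi$, (4) and (8) give a constant $C_0$ such that $\mathbb E[F^+(Z_\tau)]\le C_0$ for all stopping times $\tau\le T$.

*Step 1: a lower bound on tails.* Let $\Delta$ be an increment of $M$ over a period of length $h$. Conditionally on the past,

$$\mathbb E\Delta=0,\qquad\underline\sigma^2h\le\mathbb E\Delta^2\le\overline\sigma^2h,\qquad\mathbb E\Delta^4\le3\overline\sigma^4h^2.$$

Hölder's inequality gives $\mathbb E\Delta^+=\frac12\mathbb E|\Delta|\ge2b\sqrt h$, with $b>0$ depending only on $\Theta$. By Cauchy-Schwarz, the event $\{\Delta\ge b\sqrt h\}$ then has conditional probability at least $(b/\overline\sigma)^2$.

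Cutting $[0,t]$ into $n$ equal periods yields $P(M_t\ge b\sqrt{nt})\ge(b/\overline\sigma)^{2n}$, and the same holds for $-M$. Taking $n=\lceil(|y|+\kappa T)^2/(b^2t_0)\rceil$, we find a constant $C_1$ such that

$$\min\{P(Y_t\ge y),\,P(Y_t\le y)\}\ge e^{-C_1(1+y^2)}\qquad\text{for }t\in[t_0,T],\ y\in\mathbb R.\tag{9}$$

*Step 2: a crude upper bound on $F$.* Suppose that $t\ge t_0$ and $0<\ell<F(t,y)$. Let $U$ be the connected component of $(t,y)$ in $\{F>\ell\}\cap([t,T]\times\mathbb R)$. A state process from $(t,y)$ stays in $U$ until $F$ falls to $\ell$. If $U$ were bounded, Lemma 1 would give $F(t,y)\le\ell$. So $U$ is unbounded, say from above; the other case is symmetric.

On the event $\{Y_t\ge y\}$, the continuous function $(s,y')\mapsto y'-Y_s$ is nonpositive at $(t,y)$ and positive somewhere in $U$. It therefore vanishes somewhere in $U$, which means that $Z$ visits $U$. Stopping $Z$ when $F(Z)\ge\ell$ first holds, or at $T$, gives $\ell\,P(Y_t\ge y)\le C_0$. By (9), there is $N>0$ such that $F(t,y)\le Ne^{Ny^2}$ on $[t_0,T]\times\mathbb R$.

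*Step 3: conclusion.* Put $h=1/(4N\overline\sigma^2)$. Suppose that $F(t_1,\cdot)\le0$, and take $t\ge t_0$ with $t_1-h\le t\le t_1$. Stop a state process from $(t,y)$ when it leaves $\{F>0\}$ or its space coordinate reaches $\pm R$. This takes at most $h$ units of time. For large $R$, Lemma 1 and (3) give

$$F(t,y)\le Ne^{NR^2}\cdot2e^{-2N(R-|y|-\kappa h)^2},$$

which tends to zero as $R\to\infty$. Starting from $t_1=T$ and iterating, we get $F\le0$ on $[t_0,T]\times\mathbb R$. Since $t_0$ is arbitrary and $F$ is continuous, $F\le0$ on $S$. ∎

### C.4 Proposition 1

**Proof.** Under each prior, $e^{-\mu s}\pi_s$ is a martingale by Novikov's criterion. So the expectation in (2) equals $\mathbb E^P[e^{-\rho\tau}G(\pi_\tau)\mathbb 1_{\{\tau<\infty\}}]$, where $G(x)=x/(\rho-\mu)-I$. Define

$$v(x)=\frac{I}{\beta-1}\Big(\frac{x}{\pi^*}\Big)^\beta\ \text{ for }x<\pi^*,\qquad v(x)=G(x)\ \text{ for }x\ge\pi^*.$$

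This function is positive, convex and $C^1$, and $v\ge G$. Let $w(t,y)=e^{-\rho t}v(e^y)$. Below the threshold, $L_\theta w\ge L_{\underline\sigma}w=0$. Above it, $L_\theta w=e^{-\rho t}(\rho I-e^y)\le0$, because $\rho\ge\mu\beta$ implies $\pi^*\ge\rho I$. Since $w$ is $C^1$, we have $L_{\underline\sigma}w\le0$ everywhere in the sense of distributions.

Let $\tau^*$ be the first time that $\pi\ge\pi^*$. Apply Lemma 1 to $-w$ with $\Theta$ reduced to $\{\underline\sigma\}$, and to $w$ below the threshold. For all $\tau$, $P$ and $T$,

$$\mathbb E^{P^{\underline\sigma}}\big[e^{-\rho(\tau\wedge T)}v(\pi_{\tau\wedge T})\big]\le v(\pi_0)\le\mathbb E^P\big[e^{-\rho(\tau^*\wedge T)}v(\pi_{\tau^*\wedge T})\big],$$

where $P^{\underline\sigma}$ is the prior with constant volatility $\underline\sigma$. Let $T\to\infty$, using Fatou's lemma on the left and bounded convergence on the right. No rule secures more than $v(\pi_0)$, and $\tau^*$ secures it.

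Finally, $\frac12\underline\sigma^2\beta(\beta-1)+\mu\beta-\rho$ is negative at $\beta=1$ and strictly increasing in $\underline\sigma$ for each $\beta>1$. So its root $\beta>1$ strictly decreases in $\underline\sigma$, and $\pi^*$ strictly increases. ∎

## References

Erhan Bayraktar and Yu-Jui Huang. On the multidimensional controller-and-stopper games. *SIAM Journal on Control and Optimization*, 51(2):1263–1297, 2013.

Erhan Bayraktar and Song Yao. On the robust optimal stopping problem. *SIAM Journal on Control and Optimization*, 52(5):3135–3175, 2014.

Bruno Bouchard and Marcel Nutz. Stochastic target games and dynamic programming via regularized viscosity solutions. *Mathematics of Operations Research*, 41(1):109–124, 2016.

Bruno Bouchard and Nizar Touzi. Weak dynamic programming principle for viscosity solutions. *SIAM Journal on Control and Optimization*, 49(3):948–962, 2011.

Quentin Couanau. Optimal stopping and real options under volatility ambiguity. Preliminary draft, n.d.

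Mingshang Hu and Shige Peng. Extended conditional G-expectations and related stopping times. *arXiv:1309.3829*, 2013.

Ioannis Karatzas and William D. Sudderth. The controller-and-stopper game for a linear diffusion. *The Annals of Probability*, 29(3):1111–1127, 2001.

Nicolai V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

Nicolai V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117(1):1–16, 2000.

Pierre-Louis Lions. On the Hamilton-Jacobi-Bellman equations. *Acta Applicandae Mathematicae*, 1:17–41, 1983.

Robert McDonald and Daniel Siegel. The value of waiting to invest. *The Quarterly Journal of Economics*, 101(4):707–727, 1986.

Marcel Nutz and Jianfeng Zhang. Optimal stopping under adverse nonlinear expectation and related games. *The Annals of Applied Probability*, 25(5):2503–2534, 2015.

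Bernt Øksendal. *Stochastic Differential Equations*. Springer, sixth edition, 2003.

Daniel Revuz and Marc Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

Andrey Tychonoff. Théorèmes d'unicité pour l'équation de la chaleur. *Matematicheskii Sbornik*, 42(2):199–216, 1935.

David V. Widder. Positive temperatures on an infinite rod. *Transactions of the American Mathematical Society*, 55:85–95, 1944.
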